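# Serially dependent limit order microstructure noise: Optimal volatility rates in the Gamma trawl model

Claude

*Autonomous unpublished manuscript*

**Abstract.** The tail parameter of independent one-sided Gamma noise can be estimated from the distribution of high-frequency returns. Estimates below one have been read as a sign that volatility can be estimated faster than at rate $n^{-1/3}$. We determine how much of this remains true when the noise is a serially dependent Gamma trawl sequence with shape $\alpha$ and lag-one autocorrelation $\rho_1$. Its increments still have an exact Gamma difference distribution, but with shape $\gamma=\alpha(1-\rho_1)$. Suppose that the noise has an i.i.d. component and rapidly decaying autocorrelations, and that the price is a continuous Itô semimartingale with bounded coefficients and mean-square $1/2$-Hölder volatility. We prove that the minimax rate for integrated volatility is the faster of $n^{-1/(2+\min(\alpha,2))}$ and $n^{-(1-\gamma)/2}$, where the first gains a logarithmic factor at $\alpha=2$. It is attained without knowing the noise law. In this class, the return distribution guarantees a rate faster than $n^{-1/3}$ if and only if $\gamma<1/3$. The lower bound, which also covers long memory, rests on resistance estimates in a random electrical network.

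*Keywords:* Gamma difference distribution, Minimax lower bound, One-sided noise, Random conductances, Trawl process

## 1. Introduction

Bibinger et al. (2016) describe ask quotes as an efficient log-price $(X_t)$ plus non-negative limit order microstructure noise (LOMN),
$$Y_i=X_{i/n}+\epsilon_i,\qquad \epsilon_i\ge 0,\qquad i=0,\dots,n. \tag{1}$$
For i.i.d. noise whose distribution function is asymptotically linear at zero, they estimate the integrated volatility at rate $n^{-1/3}$. They prove a matching lower bound in a Poisson version of the model. This improves on the rate $n^{-1/4}$ for Gaussian noise (Gloter and Jacod, 2001).

Bibinger, Grüber and Jirak (2026), henceforth BGJ, take i.i.d. $\Gamma(\alpha,\beta)$ noise and estimate the tail parameter $\alpha$ from two absolute moments of the returns. A balancing argument leads them to the volatility rate $n^{-1/(2+\alpha)}$, whose proof they leave open. For NASDAQ quotes they find good Gamma difference fits and estimates mostly below one, which points to rates faster than $n^{-1/3}$.

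The step from the return distribution to the rate uses independence of the noise. Serial dependence of microstructure noise is well documented (Jacod et al., 2017). For centred, weakly dependent noise the usual rate $n^{-1/4}$ remains attainable (Aït-Sahalia et al., 2011; Li et al., 2020). We show that under LOMN the dependence enters the exponent of the optimal rate.

We work with a standard family of dependent Gamma sequences whose increments have exactly the distribution fitted by BGJ. Theorem 1 gives a lower bound for all volatility estimators when the noise has an i.i.d. component and satisfies a weak summability condition. Theorem 2 attains this bound for rapidly decaying autocorrelations and continuous prices. Under these assumptions, two effects emerge:

- A good Gamma difference fit does not determine the rate. The same return distribution with shape $1/2$ occurs with the optimal rates $n^{-2/5}$, $n^{-1/3}$ and $n^{-1/4}$.
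- For a fixed marginal noise law, strong dependence helps. With exponential marginals the optimal rate is $n^{-\max(1/3,\,\rho_1/2)}$, which beats $n^{-1/3}$ exactly when $\rho_1>2/3$.

To our knowledge, these are the first minimax rates under serially dependent LOMN.

## 2. Model with Serially Dependent Limit Order Microstructure Noise

Fix $\beta>0$ and weights $a_\ell\ge0$, $\ell\ge1$, with $\alpha:=\sum_\ell \ell a_\ell\in(0,\infty)$. We call a pair $e=(u,v)$ of integers $u<v$ an *edge* of length $|e|=v-u$. Let $G_e\sim\Gamma(a_{|e|},\beta)$ be independent, where $\beta$ is the rate parameter and shape zero means $G_e=0$. The noise is
$$\epsilon_i=\sum_{u\le i<v}G_{(u,v)} . \tag{2}$$
Thus $G_{(u,v)}$ is a shock that enters the quotes at time $u$ and leaves them at time $v$.

This is a Gamma trawl, or random measure, process in discrete time; see Barndorff-Nielsen et al. (2014) and Section 2.3 of Wolpert (2021). Shephard and Yang (2017) use integer-valued trawls for fleeting price moves. We have
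$$\epsilon_i\sim\Gamma(\alpha,\beta),\qquad \rho_k:=\operatorname{Corr}(\epsilon_0,\epsilon_k)=\alpha^{-1}\sum_\ell(\ell-k)_+\,a_\ell .$$
Every convex sequence decreasing from $\rho_0=1$ to zero arises in this way, with $a_\ell=\alpha(\rho_{\ell-1}-2\rho_\ell+\rho_{\ell+1})$. The model of BGJ is the case $a_1=\alpha$.

Write $\Delta_i\epsilon=\epsilon_i-\epsilon_{i-1}$, and likewise for other processes on the grid. As is well known for trawls,
$$\Delta_i\epsilon=\sum_{v>i}G_{(i,v)}-\sum_{u<i}G_{(u,i)} \tag{3}$$
is a difference of two independent variables. Both have the law $\Gamma(\gamma,\beta)$, with the *return shape*
$$\gamma:=\sum_\ell a_\ell=\alpha(1-\rho_1).$$

We use the following assumptions.

**(L)** $a_1>0$ and $\sum_\ell \ell\log(\ell)\,a_\ell<\infty$.

**(U)** $\sum_\ell \ell^p a_\ell<\infty$ for every $p$.

**(X)** $X_t=X_0+\int_0^t b_s\,ds+\int_0^t\sigma_s\,dW_s$ with an $(\mathcal F_t)$-Brownian motion $W$ and progressively measurable coefficients. For a constant $K$, we have $|b_t|\le K$, $0\le\sigma_t\le K$ and $\mathbb E(\sigma_t-\sigma_s)^2\le K|t-s|$. The variables $(G_e)$ are independent of $\mathcal F_1$.

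The summability in (L) is equivalent to $\sum_k\rho_k/k<\infty$ and so allows long memory. Assumption (U) says that $\rho_k$ decays faster than any power. Both hold for $\rho_k=\rho^k$, $0\le\rho<1$.

The target is $IV=\int_0^1\sigma_t^2\,dt$. For $n\ge3$ define
$$M_n(\alpha)=\begin{cases}n^{2/(2+\alpha)},&\alpha<2,\\ (n\log n)^{1/2},&\alpha=2,\\ n^{1/2},&\alpha>2,\end{cases}\qquad r_n=\max\{M_n(\alpha),\,n^{1-\gamma}\}^{-1/2}. \tag{4}$$

The two terms reflect two sources of information. A quote is near the boundary when all shocks present in it are small, and these have total shape $\alpha$. A return is nearly free of noise when all shocks in (3) are small, and these have total shape $2\gamma$. For $\gamma<1/2$, about $n^{1-\gamma}$ returns carry noise of order at most $n^{-1/2}$, although the quotes involved may be far from the boundary. For independent noise the first term always dominates.

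Throughout, $c$ and $C$ denote positive constants that may change from line to line. They depend only on the noise law, on $K$, and on $\sigma_0$ below. We write $\|\cdot\|_p$ for the $L^p$-norm of a random variable.

## 3. Lower Bound

In this section $X=\sigma W$, the noise law is known, and $P_\sigma$ is the law of $(Y_0,\dots,Y_n)$. Like Bibinger et al. (2016), we pass to a more informative experiment. Ours comes from the Beta–Gamma factorization
$$G_e=B_eZ_e,\qquad B_e\sim\operatorname{Beta}(a_{|e|},3),\quad Z_e\sim\Gamma(a_{|e|}+3,\beta),$$
with all factors independent and $B_e=0$ if $a_{|e|}=0$. The $\operatorname{Beta}(a,3)$ density is at most $a(1+a)(1+a/2)x^{a-1}$, and $(1+a)(1+a/2)\le e^{3a/2}\le5^a$. Hence
$$\mathbb P(B_e\le x)\le(5x)^{a_{|e|}},\qquad x>0. \tag{5}$$

Let $V=\{1,\dots,n\}$, and let $E$ be the set of edges with both endpoints in $V$ and $a_{|e|}>0$. Let $\partial$ be the $V\times E$ matrix whose column $(u,v)$ is $\delta_u-\delta_v$, where $\delta_u$ is the $u$th unit vector. For $v\in V$ put
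$$\mathcal E_v=\min\Big\{\sum_{u\in V}\mu(u)^2+\frac1n\sum_{e\in E}\frac{\theta(e)^2}{B_e^2}\;:\;\mu\in\mathbb R^V,\ \theta\in\mathbb R^E,\ \delta_v=\mu+\partial\theta\Big\}. \tag{6}$$
Taking $\theta=0$ shows $\mathcal E_v\le1$. The idea is that a change in the $v$th price increment can be spread over other returns by adjusting the shocks along the flow $\theta$. The next lemma makes this precise by splitting a score, as in Stam's (1959) inequality.

**Lemma 1.** *For $\sigma_1\ge\sigma_0>0$, the total variation distance satisfies*
$$\|P_{\sigma_1}-P_{\sigma_0}\|_{TV}\le C(\sigma_1-\sigma_0)\Big(\sum_{v\in V}\mathbb E\,\mathcal E_v\Big)^{1/2}.$$

*Proof.* Reveal $(B_e)_{e\in E}$ and $(G_e)_{e\notin E}$, whose law does not depend on $\sigma$, and condition on them. They determine $Y_0=\epsilon_0$. By (3), the remaining data are equivalent to
$$S=\sigma\xi+AZ,\qquad A=\sqrt n\,\partial\operatorname{diag}(B_e),$$
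where $\xi\sim\mathcal N(0,I_n)$ is independent of $Z=(Z_e)_{e\in E}$.

Let $(\mu_v,\theta_v)$ be the minimizers in (6). Define matrices by $F_{uv}=\mu_v(u)$ and $H_{ev}=\theta_v(e)/(\sqrt nB_e)$. Then $I_n=F+AH$, and the Frobenius norms satisfy $\|F\|^2+\|H\|^2=\sum_v\mathcal E_v$.

The density of $Z_e$ vanishes at zero. Its negative logarithmic derivative $s_e=\beta-(a_{|e|}+2)/Z_e$ is centred with variance $\beta^2/(a_{|e|}+1)\le\beta^2$. For $f\in C_c^\infty(\mathbb R^n)$ with $|f|\le1$, integration by parts in $\xi$ and in $Z$ gives
$$\begin{aligned}\frac{d}{d\sigma}\mathbb Ef(S)&=\mathbb E\big[\nabla f(S)^\top(F\xi+AH\xi)\big]\\&=\mathbb E\Big[f(S)\Big(\frac{\xi^\top F\xi-\operatorname{tr}F}{\sigma}+s^\top H\xi\Big)\Big].\end{aligned}$$
The two terms in the inner bracket are centred and uncorrelated, with variances at most $2\|F\|^2/\sigma^2$ and $\beta^2\|H\|^2$. For $\sigma\ge\sigma_0$ the derivative is therefore bounded in modulus by $C(\sum_v\mathcal E_v)^{1/2}$.

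Integrating over $\sigma$ and taking the supremum over $f$ bounds the conditional total variation distance. Averaging over the revealed variables and applying Jensen's inequality gives the claim. ∎

The sum $\sum_v\mathcal E_v$ is the trace of $(I_n+n\mathcal L)^{-1}$, where $\mathcal L$ is the Laplacian of the network with conductances $B_e^2$. Small eigenvalues of such Laplacians can be caused by bottlenecks in nearest-neighbour chains (Alexander et al., 1981; Faggionato, 2012), and by almost isolated vertices in higher dimensions (Flegel, 2018). In our network both mechanisms occur. The key step is to show that no other configuration of weak edges matters more.

Assume (L). Let $R(u,v)$ be the minimum of $\sum_eB_e^{-2}$ over paths from $u$ to $v$ in $(V,E)$. This is a metric. For a non-empty set $U\subset V$, take $\mu$ uniform on $U$, and let $\theta$ be the average of the unit flows along optimal paths from $v$ to the points of $U$. Convexity yields
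$$\mathcal E_v\le\frac1{|U|}+\frac1n\max_{u\in U}R(v,u). \tag{7}$$

Fix integers $L\ge2$ and $J\ge1$ with
$$\sum_{\ell>L}\ell a_\ell\le a_1/2,\qquad Ja_1\ge\alpha. \tag{8}$$
Partition $\mathbb Z$ into consecutive *cells* $\mathcal C_j$, each consisting of $J$ *runs* of $L$ consecutive vertices. Edges of length one are called unit edges. In $\mathcal C_j$, let $\Pi_j$ be the run for which the smallest $B_e$ among its $L-1$ unit edges is largest. Let $w_j$ be the first vertex of $\Pi_j$.

**Lemma 2.** *Assume (L). If $\mathcal C_j\subset V$ has distance at least $\sqrt n+JL$ from $\{1,n\}$, then for $1\le t\le n$ and $v\in\mathcal C_j$,*
$$\mathbb P\big(R(w_j,w_{j+1})>t\big)\le Ct^{-\alpha/2},\qquad \mathbb P\big(R(v,w_{j+1})>t\big)\le C\big(t^{-\alpha/2}+t^{-\gamma}\big).$$

*Proof.* Shift the labels so that $0\in\mathcal C_j$. Put
$$x=2t^{-1/2},\qquad \eta=\frac{a_1}{6(1+2a_1)},\qquad D=\lfloor x^{-\eta}\rfloor,$$
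and let $\Lambda=\{-D,\dots,D\}$ and $\Lambda_0=\mathcal C_{j-1}\cup\mathcal C_j\cup\mathcal C_{j+1}$. We may assume that $t$ is so large that $D\ge4JL$. Since $D\le\sqrt n$, we have $\Lambda_0\subset\Lambda\subset V$.

For $e=(u,u')$ let $\omega_e=(1+|u|)(1+|u'|)$. Call $e$ *closed* if $B_e\le x\omega_e$, and *open* otherwise. Two vertices are *joined* if an open path in $\Lambda$ connects them. Since $\sum_e\omega_e^{-2}\le4$, joined vertices have $R$-distance at most $4x^{-2}=t$.

1\. We collect three consequences of (5). First, an edge of length $\ell$ inside $\Lambda_0$ is closed with probability at most $Cx^{a_\ell}$. Second, for $m=2,3$,
$$\mathbb P(\Lambda\text{ has at least }m\text{ closed unit edges})\le\Big(2D\big(5x(1+D)^2\big)^{a_1}\Big)^m\le Cx^{5ma_1/6}. \tag{9}$$

Third, consider a fixed set of edges $(u,u')$ such that each $[u,u']$ meets $\Lambda_0$. Suppose it contains $\nu_\ell$ edges of length $\ell$ for each $\ell\le D/2$, where either $\nu_\ell=\ell$ for all $\ell$ or $\nu_\ell=2$ for all $\ell$. These edges lie in $\Lambda$ and satisfy $\omega_e\le C|e|^2$. The probability that all of them are closed is at most
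$$\prod_{\ell\le D/2}(C\ell^2x)^{\nu_\ell a_\ell}\le Cx^{\sum_{\ell\ge1}\nu_\ell a_\ell}. \tag{10}$$
Here (L) is used twice. It gives $\sum_\ell\nu_\ell a_\ell\log(C\ell^2)<\infty$. It also bounds $\log(1/x)\sum_{\ell>D/2}\nu_\ell a_\ell$, because $\log(1/x)\le C\log\ell$ for $\ell>D/2$.

2\. Fix deterministic runs $\Pi<\Pi'$ in $\Lambda_0$. Let $\mathcal A$ be the event that no vertex of $\Pi$ is joined to a vertex of $\Pi'$. We show that $\mathbb P(\mathcal A)\le Cx^\alpha$.

For $\ell\le L$, each residue class modulo $\ell$ meets both runs. It thus provides a path from $\Pi$ to $\Pi'$ in $\Lambda_0$ with steps of length $\ell$. These paths are edge-disjoint and have a bounded number of edges. On $\mathcal A$ each contains a closed edge. For the paths with $2\le\ell\le L$, this event is independent of the unit edges, and by (8) its probability is at most
$$Cx^{\sum_{2\le\ell\le L}\ell a_\ell}\le Cx^{\alpha-3a_1/2}.$$
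By (9) with $m=2$, the part of $\mathcal A$ on which $\Lambda$ has at least two closed unit edges has probability at most $Cx^\alpha$.

On the rest of $\mathcal A$, there is exactly one closed unit edge $(i,i+1)$ in $\Lambda$, and it lies between the two runs. All vertices $u\le i$ of $\Lambda$ are then joined to $\Pi$, and all vertices $u'>i$ are joined to $\Pi'$. So every edge $(u,u')$ in $\Lambda$ with $u\le i<u'$ is closed. By (10) with $\nu_\ell=\ell$, this has probability at most $Cx^\alpha$ for each of the boundedly many $i$.

3\. Fix deterministic runs $\Pi\subset\mathcal C_{j-1}$ and $\Pi'\subset\mathcal C_{j+1}$. Let $\mathcal A'$ be the event that $v$ is joined to no vertex of $\Pi\cup\Pi'$. We show that $\mathbb P(\mathcal A')\le Cx^{2\gamma}$.

For each $\ell\le L$, steps of length $\ell$ lead from $v$ into $\Pi$, and from $v$ into $\Pi'$. On $\mathcal A'$, each of these $2L$ edge-disjoint paths contains a closed edge. By (8), for the paths with $\ell\ge2$ this has probability at most $Cx^{2\gamma-5a_1/2}$. By independence and (9) with $m=3$, the part of $\mathcal A'$ with at least three closed unit edges has probability at most $Cx^{2\gamma}$.

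On the rest of $\mathcal A'$, there are exactly two closed unit edges $(i-1,i)$ and $(i',i'+1)$, with $\max\Pi<i\le v\le i'<\min\Pi'$. They divide $\Lambda$ into three intervals, which are joined to $\Pi$, $v$ and $\Pi'$, respectively. So $(i-\ell,i)$ and $(i',i'+\ell)$ are closed for all $\ell\le D/2$. Now apply (10) with $\nu_\ell=2$ and sum over the boundedly many pairs $(i,i')$.

4\. If $\Pi_j$ has a closed unit edge, then each of the $J$ runs of $\mathcal C_j$ has a unit edge with $B_e\le Cx$. This has probability at most $Cx^{Ja_1}\le Cx^\alpha$. The same holds for $\Pi_{j-1}$ and $\Pi_{j+1}$.

Take a union bound over the pairs of runs in step 2. Outside an event of probability $Cx^\alpha$, all vertices of $\Pi_{j-1}\cup\Pi_j\cup\Pi_{j+1}$ are joined to each other. By a union bound in step 3, $v$ is joined to them outside a further event of probability $Cx^{2\gamma}$. Both claims follow. ∎

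**Theorem 1.** *Let the noise (2) satisfy (L), and let $X=\sigma W$ be independent of it. For every $\sigma_0>0$ there is $c_0>0$ such that, for all $n\ge3$ and all estimators $\hat\sigma^2$, which may depend on the noise law,*
$$\max_{\sigma^2\in\{\sigma_0^2,\;\sigma_0^2+2c_0r_n\}}P_\sigma\big(|\hat\sigma^2-\sigma^2|\ge c_0r_n\big)\ge\frac14 .$$

*Proof.* We show that $\sum_v\mathbb E\,\mathcal E_v\le Cr_n^{-2}$. Let $k=\lceil n/M_n(\alpha)\rceil\le\sqrt n+1$. The vertices within distance $C\sqrt n$ of $\{1,n\}$ contribute at most $C\sqrt n\le Cr_n^{-2}$. For every other vertex $v\in\mathcal C_j$, Lemma 2 applies to
$$R_0=R(v,w_{j+1})\qquad\text{and}\qquad R_i=R(w_{j+i},w_{j+i+1}),\quad 1\le i\le k.$$

Let $\tau$ be the first $i\in\{1,\dots,k-1\}$ with $R_i>n/i$, and put $\tau=k$ if there is none. Apply (7) with $U=\{w_{j+1},\dots,w_{j+\tau}\}$. This gives $\mathcal E_v\le1/\tau+n^{-1}\sum_{i=0}^{\tau-1}R_i$. By the definition of $\tau$ and since $\mathcal E_v\le1$,
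$$\mathcal E_v\le\frac1k+\min\Big(1,\frac{R_0}n\Big)+\sum_{i=1}^k\min\Big(\frac1i,\frac{R_i}n\Big).$$

By Lemma 2, the last sum has expectation at most
$$\frac Cn\sum_{i=1}^k\Big(1+\int_1^{n/i}t^{-\alpha/2}dt\Big)\le C\begin{cases}(k/n)^{\alpha/2},&\alpha<2,\\ k\log(n)/n,&\alpha=2,\\ k/n,&\alpha>2.\end{cases}$$
In each case this is at most $CM_n(\alpha)/n$, and so is $1/k$. The term with $R_0$ obeys the bound for $i=1$, plus
$$\frac Cn\int_1^nt^{-\gamma}dt\le Cn^{-\min(\gamma,1/2)}.$$
Summing over $v$ gives $\sum_v\mathbb E\,\mathcal E_v\le C\big(M_n(\alpha)+n^{1-\gamma}\big)\le Cr_n^{-2}$.

For $\sigma_1^2=\sigma_0^2+2c_0r_n$, Lemma 1 now yields $\|P_{\sigma_1}-P_{\sigma_0}\|_{TV}\le Cc_0$, which is at most $1/2$ for small $c_0$. The events $\{|\hat\sigma^2-\sigma_i^2|<c_0r_n\}$, $i=0,1$, are disjoint. Hence the two error probabilities sum to at least $1/2$. ∎

## 4. Volatility Estimation

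We first estimate the noise parameters. We then construct one volatility estimator for each term in (4) and let the data choose between them.

Let $\epsilon^{(q)}\le\epsilon$ be the noise (2) restricted to edges of length at most $q$. Its values on index sets at mutual distance at least $q$ are independent. The remainder $\epsilon_i-\epsilon_i^{(q)}$ is Gamma distributed with shape $\sum_{\ell>q}\ell a_\ell$. Under (U), for all fixed $\delta,p>0$, we therefore have
$$\Big\|\max_{0\le i\le m}\big(\epsilon_i-\epsilon_i^{(q)}\big)\Big\|_2=O(m^{-p})\qquad\text{if }q\ge m^\delta. \tag{11}$$

BGJ show that a Gamma difference variable with shape $\gamma$ has absolute moments $\mu_2=2\gamma/\beta^2$ and $\mu_1^2=g(\gamma)\mu_2$. Here
$$g(x)=\frac{2\,\Gamma(x+1/2)^2}{\pi\,\Gamma(x)\Gamma(x+1)}$$
maps $(0,\infty)$ onto $(0,2/\pi)$ and has $g'>0$. With $\hat\mu_p=n^{-1}\sum_i|\Delta_iY|^p$ and $q=\lfloor\sqrt n\rfloor$, put
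$$\hat\gamma=g^{-1}\Big(\frac{\hat\mu_1^2}{\hat\mu_2}\Big),\qquad\hat\beta^2=\frac{2\hat\gamma}{\hat\mu_2},\qquad\hat\alpha=\frac{\hat\beta^2}{2(n-q+1)}\sum_{i=q}^n(Y_i-Y_{i-q})^2, \tag{12}$$
with $\hat\gamma=1$ if the inverse is undefined. Thus $\hat\gamma$ is the estimator that BGJ propose for the tail parameter.

**Lemma 3.** *For every noise (2) and all square-integrable $f_i=f_i(\Delta_i\epsilon)$,*
$$\operatorname{Var}\Big(\sum_{i=1}^nf_i\Big)\le2\sum_{i=1}^n\operatorname{Var}f_i. \tag{13}$$
*Under (X), $\hat\gamma-\gamma$ and $\hat\beta-\beta$ are $O_{\mathbb P}(n^{-1/2})$. If (U) also holds, then $\hat\alpha-\alpha=O_{\mathbb P}(n^{-1/4})$.*

*Proof.* Inequality (13) is a case of the variance drop lemma (Madiman and Barron, 2007), and has a short proof here. By (3), $\Delta_i\epsilon$ and $\Delta_j\epsilon$ share only the shock $G_{ij}$ on the edge between $i$ and $j$. With $v_{ij}=\operatorname{Var}\mathbb E[f_i\mid G_{ij}]$, we get $\operatorname{Cov}(f_i,f_j)\le(v_{ij}+v_{ji})/2$. Bessel's inequality gives $\sum_{j\ne i}v_{ij}\le\operatorname{Var}f_i$, and (13) follows.

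Since $\|\Delta_iX\|_2\le Cn^{-1/2}$, (13) implies $\hat\mu_p=\mu_p+O_{\mathbb P}(n^{-1/2})$ for $p=1,2$. The delta method gives the claims on $\hat\gamma$ and $\hat\beta$.

In the average defining $\hat\alpha$, replacing $Y$ by $\epsilon^{(q)}$ costs $O_{\mathbb P}(n^{-1/4})$, by (X) and (11). The summands are then $2q$-dependent with bounded variance and mean $2\alpha/\beta^2+O(n^{-1})$. Their average has variance $O(q/n)$, which gives the last claim. ∎

The first volatility estimator uses a block statistic $T:\mathbb R^k\to\mathbb R$. We take the minimum if $\alpha<2$, as in Bibinger et al. (2016), and the mean if $\alpha>2$. For $\alpha=2$, where a logarithmic gain is familiar from i.i.d. location problems (Woodroofe, 1972), we average soft minima:
$$T(y)=-\frac1d\sum_{j=1}^d2^{-j}\log\Big(\frac1k\sum_{i=1}^ke^{-2^jy_i}\Big),\qquad d=\big\lceil\tfrac1{20}\log_2k\big\rceil .$$
In each case $T$ is non-decreasing in every coordinate and commutes with adding a constant to all coordinates. It is therefore 1-Lipschitz for the maximum norm.

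**Lemma 4.** *Under (U) and for $k\ge2$, $\operatorname{Var}T(\epsilon_1,\dots,\epsilon_k)$ is at most $Ck^{-2/\alpha}$ if $\alpha<2$, at most $C/(k\log k)$ if $\alpha=2$, and at most $C/k$ if $\alpha>2$.*

*Proof.* $\alpha>2$: This follows from $\sum_j\rho_j<\infty$.

$\alpha<2$: Let $N$ count the indices $1\le i\le m$ with $\epsilon_i\le m^{-1/\alpha}$, so that $c\le\mathbb EN\le C$. The shocks present in $\epsilon_0$ or $\epsilon_j$ sum to a Gamma variable with shape $\alpha(2-\rho_j)$. Hence $\mathbb P(\epsilon_0\vee\epsilon_j\le m^{-1/\alpha})\le Cm^{\rho_j-2}$, and
$$\mathbb EN^2\le C+C\sum_{j=1}^mm^{\rho_j-1}\le C.$$
For the last step, note that $\rho_j\le\rho_1<1$. The indices $j\le m^{1-\rho_1}$ thus contribute at most one to the sum, and the others satisfy $\rho_j\log m\le C$ by (U). By the Cauchy–Schwarz inequality, $\mathbb P(N\ge1)\ge c$ for all $m$. The same bound holds for any truncated noise, since that is smaller.

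Take $q=\lceil\sqrt k\rceil$ and $T'=\min_{1\le i\le k}\epsilon^{(q)}_i$. For $q\le m\le k$, the block contains $\lfloor k/(2m)\rfloor$ independent stretches of length $m$. Choosing $m=\lceil y^{-\alpha}\rceil$ gives
$$\mathbb P(T'>y)\le Ce^{-cky^\alpha},\qquad k^{-1/\alpha}\le y\le q^{-1/\alpha}.$$
Integrate this bound, and use $T'\le\epsilon_1$ with the Cauchy–Schwarz inequality on $\{T'>q^{-1/\alpha}\}$. We obtain $\mathbb E[T'^2]\le Ck^{-2/\alpha}+Ce^{-c\sqrt k}$. Now apply (11).

$\alpha=2$: Take $q=\lceil k^{1/20}\rceil$ and $\epsilon'=\epsilon^{(q)}$. For $j\le d$ put
$$\psi_j(x)=\frac{e^{-2^jx}}{\mathbb Ee^{-2^j\epsilon'_1}},\qquad V_j=\frac1k\sum_{i=1}^k\psi_j(\epsilon_i')-1.$$
Then $T(\epsilon')$ equals a constant minus $d^{-1}\sum_j2^{-j}\log(1+V_j)$. Since $\mathbb Ee^{-2^j\epsilon_1'}\ge(1+2^j/\beta)^{-2}$, we have $\psi_j(x)\le C4^je^{-2^jx}\le Ck^{1/10}$ for $x\ge0$.

Split $V_j$ into $q$ sums of independent centred terms. For every fixed $p\ge2$, the Marcinkiewicz–Zygmund inequality gives
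$$\|V_j\|_p=O\big(k^{1/10}(q/k)^{1/2}\big)=O(k^{-3/8}),$$
uniformly in $j$. On $\{|V_j|\le1/2\}$ we have $|\log(1+V_j)-V_j|\le V_j^2$. The probability of the complement decays faster than any power of $k$, and always $e^{-2^j\epsilon_1}/k\le1+V_j\le Ck^{1/10}$. Hence $\|\log(1+V_j)-V_j\|_2\le Ck^{-3/4}$.

The function $f=d^{-1}\sum_j2^{-j}\psi_j$ is Lipschitz on $[0,\infty)$ with constant $Ck^{1/10}$. With (11) we conclude that
$$T(\epsilon_1,\dots,\epsilon_k)=\text{const}-\frac1k\sum_{i=1}^kf(\epsilon_i)+O_{L^2}(k^{-3/4}).$$
Moreover, $0\le f(x)\le Cd^{-1}\min(1/x,2^d)$. Integration against the $\Gamma(2,\beta)$ density gives $\mathbb Ef(\epsilon_0)^2\le C/d$.

It remains to bound the covariances. Let $j\ge1$ with $\rho_j>0$, and let $Q\sim\Gamma(2\rho_j,\beta)$ be the sum of the shocks common to $\epsilon_0$ and $\epsilon_j$. Then $\operatorname{Cov}(f(\epsilon_0),f(\epsilon_j))=\operatorname{Var}\mathbb E[f(\epsilon_0)\mid Q]$. In law, $\epsilon_0$ is a sum of $\lfloor1/\rho_j\rfloor$ independent copies of $Q$ and an independent remainder. Bessel's inequality thus bounds the covariance by $2\rho_j\operatorname{Var}f(\epsilon_0)$. If $\rho_j=0$, the covariance vanishes. So the average of the $f(\epsilon_i)$ has variance at most $C/(kd)$, which proves the claim. ∎

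Put $h=2k/n$. For $0\le j<\lfloor1/h\rfloor$, let $T_j=T(Y_{2kj+1},\dots,Y_{2kj+k})$, so that every second block of length $k$ is skipped. With $D_j=T_{j+1}-T_j$, we use the autocovariance correction of Zhou (1996):
$$\widehat{IV}_B=\sum_{j=0}^{\lfloor1/h\rfloor-3}\big(D_j^2+2D_jD_{j+1}\big).$$

**Lemma 5.** *Under (U) and (X), if $k\asymp n/M_n(\alpha)$, then $\mathbb E|\widehat{IV}_B-IV|=O\big(M_n(\alpha)^{-1/2}\big)$.*

*Proof.* We have $h\asymp1/M_n(\alpha)$, and Lemma 4 gives $\operatorname{Var}T(\epsilon_1,\dots,\epsilon_k)=O(h)$. With $t_j=jh$, define
$$\xi_j(s)=T\Big(\big(s(W_{i/n}-W_{t_j})+\epsilon_i^{(k)}\big)_{2kj<i\le2kj+k}\Big),\qquad\phi(s)=\mathbb E\,\xi_j(s),$$
$$\zeta_j=\xi_j(\sigma_{t_j})-\phi(\sigma_{t_j}),\qquad U_j=\sigma_{t_j}(W_{t_{j+1}}-W_{t_j}).$$
The function $\phi$ does not depend on $j$ and is Lipschitz with constant $C\sqrt h$.

Let $\mathcal G_j$ be generated by $\mathcal F_{t_j}$ and the values of $\epsilon^{(k)}$ on the blocks $0,\dots,j-1$. The truncated noise is independent across blocks. Therefore $(U_j,\zeta_j)$ is $\mathcal G_{j+1}$-measurable and, given $\mathcal G_j$, is centred with second moments bounded by a constant times $h$.

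By (X) and Doob's inequality,
$$\Big\|\sup_{t_j\le t\le t_{j+1}}\big|X_t-X_{t_j}-\sigma_{t_j}(W_t-W_{t_j})\big|\Big\|_2\le Ch.$$
Together with (11), this gives $T_j=X_{t_j}+\phi(\sigma_{t_j})+\zeta_j+O_{L^2}(h)$. Since $\|\phi(\sigma_{t_{j+1}})-\phi(\sigma_{t_j})\|_2\le Ch$, we obtain
$$D_j=A_j+\zeta_{j+1}+O_{L^2}(h),\qquad A_j:=U_j-\zeta_j.$$

Dropping these remainders changes $\widehat{IV}_B$ by $O(\sqrt h)$ in $L^1$. The $j$th summand then equals
$$U_{j+1}^2+(A_j^2-A_{j+1}^2)+2A_jU_{j+1}+2(A_j+\zeta_{j+1})\zeta_{j+2}.$$
The second term telescopes to $O_{L^1}(h)$. The third and fourth terms are martingale difference sequences with variances $O(h^2)$, so their sums are $O_{L^2}(\sqrt h)$. The same holds for $U_{j+1}^2-h\sigma_{t_{j+1}}^2$. Finally, $h\sum_j\sigma_{t_{j+1}}^2=IV+O_{L^1}(\sqrt h)$ by (X). ∎

The second estimator is meant for $\gamma<1/2$ and uses the unusually small returns. Like the estimators of Jacod and Todorov (2014) and Bibinger et al. (2016), it inverts a local moment. With the standard normal density $\varphi$, let
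$$\kappa(x)=(1-x^2)e^{-x^2/2}=\int u^2\varphi(u)\cos(ux)\,du,$$
$$c_\gamma=\int|u|^{2-2\gamma}\varphi(u)\,du,\qquad\lambda_n=c_\gamma(\beta^2/n)^\gamma.$$
For windows $I_j=\{jm+1,\dots,(j+1)m\}$, $0\le j<\lfloor n/m\rfloor$, define
$$S_j=\frac1{m\lambda_n}\sum_{i\in I_j}\kappa\big(\sqrt n\,\Delta_iY\big),\qquad\widehat{IV}_S(\gamma,\beta)=\frac mn\sum_j\Phi(S_j).$$
Here $\Phi(y)=\big((y\vee y_-)\wedge2\big)^{-1/(3/2-\gamma)}-1$ with $y_-=\frac12(1+K^2)^{-3/2}$.

**Lemma 6.** *Assume (X), and let the noise (2) have $\gamma<1/2$. If $m\asymp n^{(1+\gamma)/2}$, then*
$$\widehat{IV}_S(\hat\gamma,\hat\beta)-IV=O_{\mathbb P}\big(n^{-(1-\gamma)/2}\big).$$

*Proof.* By Lemma 3, inserting $(\hat\gamma,\hat\beta)$ multiplies $\lambda_n$ by $1+O_{\mathbb P}(n^{-1/2}\log n)$. Because of the truncation in $\Phi$, it changes all $\Phi(S_j)$ uniformly by $O_{\mathbb P}(n^{-1/2}\log n)$. This is negligible since $\gamma>0$, so we work with the true parameters. Put $h=m/n\asymp n^{-(1-\gamma)/2}$.

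1\. The characteristic function of $\sqrt n\,\Delta_i\epsilon$ is $(1+nu^2/\beta^2)^{-\gamma}$. Hence, uniformly in $x$,
$$\begin{aligned}\frac{\mathbb E\,\kappa(x+\sqrt n\,\Delta_i\epsilon)}{\lambda_n}&=\frac1{c_\gamma}\int|u|^{2-2\gamma}\varphi(u)\cos(ux)\Big(1+\frac{\beta^2}{nu^2}\Big)^{-\gamma}du\\&=\chi(x)+O(n^{-1}),\end{aligned}$$
where $\chi(x)=c_\gamma^{-1}\int|u|^{2-2\gamma}\varphi(u)\cos(ux)\,du$. We used $0\le1-(1+y)^{-\gamma}\le y$ and $2\gamma<1$.

The function $\chi$ is bounded and Lipschitz. For a standard normal $\xi$,
$$\mathbb E\,\chi(s\xi)=\Psi(s^2),\qquad\Psi(z):=(1+z)^{\gamma-3/2},$$
and $\Phi(\Psi(z))=z$ on $[0,K^2]$. Since $\kappa^2$ is a Schwartz function, Fourier inversion also gives
$$\sup_x\mathbb E\,\kappa^2(x+\sqrt n\,\Delta_i\epsilon)\le C\int\big|\widehat{\kappa^2}(u)\big|\,(nu^2)^{-\gamma}du\le Cn^{-\gamma}.$$

2\. With $z_i=\sigma^2_{(i-1)/n}$, we can therefore write
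$$\lambda_n^{-1}\kappa(\sqrt n\,\Delta_iY)=\Psi(z_i)+e_i+e_i'+e_i'',$$
where the three errors are as follows.

- The term $e_i$ is the left-hand side minus its conditional mean given $\mathcal F_1$. Given $\mathcal F_1$, it is a centred function of $\Delta_i\epsilon$ with variance at most $Cn^\gamma$.
- The terms $e_i'=\chi(\sigma_{(i-1)/n}\sqrt n\,\Delta_iW)-\Psi(z_i)$ are bounded martingale differences.
- The remainder satisfies $\|e_i''\|_2\le Cn^{-1/2}$, by (X) and the Lipschitz property of $\chi$.

Let $y_j=\Psi(\sigma_{jh}^2)\in[2y_-,1]$. For $i\in I_j$ we have $\mathbb E(\Psi(z_i)-y_j)^2\le Ch$. Applying (13) conditionally on $\mathcal F_1$ gives
$$\mathbb E(S_j-y_j)^2\le C(h+n^\gamma/m)=O(h).$$

3\. For all real $y$,
$$|\Phi(y)-\Phi(y_j)-\Phi'(y_j)(y-y_j)|\le C(y-y_j)^2.$$
Use this at $y=S_j$ and at $y=\Psi(z_i)$, $i\in I_j$, and subtract. We obtain
$$\widehat{IV}_S(\gamma,\beta)=\frac1n\sum_j\sum_{i\in I_j}z_i+\frac1n\sum_j\Phi'(y_j)\sum_{i\in I_j}(e_i+e_i'+e_i'')+O_{L^1}(h).$$
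The first term is $IV+O_{L^1}(h)$. The weights $\Phi'(y_j)$ are bounded and $\mathcal F_{jh}$-measurable. By the conditional form of (13), the $e_i$ contribute $O_{L^2}(n^{(\gamma-1)/2})$. The $e_i'$ and $e_i''$ contribute $O_{L^2}(n^{-1/2})$. ∎

We now combine the two estimators. Set $\tilde\alpha=2$ if $|\hat\alpha-2|\le1/\log n$, and $\tilde\alpha=\hat\alpha$ otherwise.

- If $n^{1-\hat\gamma}>2M_n(\tilde\alpha)$, which forces $\hat\gamma<1/2$, let $\widehat{IV}=\widehat{IV}_S(\hat\gamma,\hat\beta)$. Take for $m$ the smallest power of two exceeding $n^{(1+\hat\gamma)/2}$.
- Otherwise let $\widehat{IV}=\widehat{IV}_B$, with $T$ chosen according to $\tilde\alpha$. Take for $k$ the smallest power of two exceeding $n/M_n(\tilde\alpha)$.

This estimator depends only on the data and on $K$.

**Theorem 2.** *For every noise (2) satisfying (U),*
$$\widehat{IV}-IV=O_{\mathbb P}(r_n),$$
*uniformly over all $X$ satisfying (X) with constant $K$. If (L) also holds, then $r_n$ is the minimax rate over this class of prices.*

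*Proof.* By Lemma 3, $\tilde\alpha-2$ and $\alpha-2$ have the same sign, zero included, with probability tending to one. Moreover, $M_n(\tilde\alpha)/M_n(\alpha)$ and $n^{\hat\gamma-\gamma}$ converge to one in probability. So with probability tending to one, $k$ and $m$ each take one of three deterministic values, all of the order required in Lemma 5 and Lemma 6, respectively.

If $n^{1-\gamma}/M_n(\alpha)\to\infty$, then $\gamma<1/2$, and the first branch is selected with probability tending to one. Lemma 6 and a union bound over the three values of $m$ give the rate. In all other cases $n^{1-\gamma}\le M_n(\alpha)$. The second branch is then selected with probability tending to one, and Lemma 5 applies in the same way.

All bounds depend on $X$ only through $K$. The last assertion follows from Theorem 1 with $\sigma_0<K$. ∎

For independent noise, the theorems confirm the rate $n^{-1/(2+\alpha)}$ proposed by BGJ when $\alpha<2$. For $\alpha\ge2$ the optimal rate is faster than that.

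The condition $a_1>0$ cannot simply be dropped from Theorem 1. Suppose that only $a_2$ is positive and $X=\sigma W$. By (3), the cumulated even returns form, up to a common shift, a model (1) with i.i.d. $\Gamma(\alpha/2,\beta)$ noise. For $\alpha<4$, Theorem 2 applied to them gives the rate $n^{-1/(2+\alpha/2)}=o(r_n)$.

## 5. Consequences for Empirical Fits

The estimator and the QQ-plots of BGJ both describe the distribution of a single return. By (3), this distribution depends on the noise only through $(\gamma,\beta)$. The theorems show exactly what such a fit implies for volatility estimation.

**Corollary 1.** *Fix $\gamma\in(0,1)$ and $\beta>0$. Consider all noises (2) with these parameters that satisfy (L) and (U), and prices satisfying (X). The estimator of BGJ converges in probability to $\gamma$ for all of them. Moreover:*

1. *Every tail parameter $\alpha\ge\gamma$ occurs. The minimax rate is $n^{-1/(2+\gamma)}$ if the noise is independent, and is slower by a power of $n$ in every other case.*
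2. *The slowest minimax rate in the family is $n^{-\max(1/4,\,(1-\gamma)/2)}$. All members admit a rate faster than $n^{-1/3}$ if and only if $\gamma<1/3$.*
3. *The members with exponential marginals have $\rho_1=1-\gamma$ and minimax rate $n^{-\max(1/3,\,\rho_1/2)}$.*

*Proof.* The convergence is part of Lemma 3. For $\alpha\ge\gamma$, take $\rho_k=(1-\gamma/\alpha)^k$. Any dependent member has $\alpha>\gamma$, and $(1-\gamma)/2<1/(2+\gamma)$ for all $\gamma>0$. The claims now follow from (4), with the slowest rate reached for every $\alpha>2$. ∎

For example, the following three models with $\rho_k=\rho^k$ and a common $\beta$ have the same return distribution, with shape $\gamma=1/2$.

| Tail parameter $\alpha$ | Autocorrelation $\rho$ | Limit of the BGJ estimator | Minimax rate |
|---|---|---|---|
| $1/2$ | $0$ | $1/2$ | $n^{-2/5}$ |
| $1$ | $1/2$ | $1/2$ | $n^{-1/3}$ |
| $3$ | $5/6$ | $1/2$ | $n^{-1/4}$ |

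This does not contradict the central limit theorem of BGJ, which assumes independent noise, and we make no claim about the dependence in their data. That dependence can be checked. By (3), the noise returns have autocorrelation $-a_\ell/(2\gamma)$ at lag $\ell$. So within (2), the noise is independent exactly when the lag-one value is $-1/2$. Under (U), the estimator $\hat\alpha$ in (12) recovers the tail parameter in either case.

## 6. Conclusion

For Gamma trawl noise satisfying (L) and (U), the optimal volatility rate depends on two shapes, that of the noise and that of its increments. They coincide only under independence. For $\alpha<2$, block minima are rate-optimal as long as $\rho_1\le(1+\alpha)/(2+\alpha)$. Beyond this threshold, unusually small returns yield a faster rate.

We have not treated price jumps or central limit theorems. Under long memory, Theorem 1 and Lemma 6 still match when (L) holds and $n^{1-\gamma}/M_n(\alpha)\to\infty$. Whether the lower bound is attained in the remaining long-memory cases is open. Other Gamma processes with the same autocorrelations may have different rates.
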